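# Small Initialization Does Not Quantize the Function Learned by a ReLU Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a ReLU network with one hidden layer is trained from small weights, its neurons first gather in a few directions. Maennel et al. [2018] concluded that, as the initialization scale tends to zero, each training set admits only finitely many learned functions, whatever the width.

We show that this conclusion is false, even for generic data. In every input dimension at least two, we construct an open set of regression problems and determine the limit of the whole training process for every width of at least three. The limits form an analytic curve of interpolating networks with three neurons. The point on the curve is selected by the ratio of two sums over the initial neurons. For standard balanced initialization, the limit avoids any prescribed countable set of functions with probability exponentially close to one.

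The cause is a tie between antipodal neurons that survives perturbation of the data. We also prove that, for almost every training set, no other tie between growth rates occurs.

## 1 Introduction

An over-parametrized network can fit its training data in many ways, so its predictions depend on which fit the optimizer selects. Theorem 1 of Maennel et al. [2018] offers a strong answer for infinitesimal initialization and learning rate: outside a null set of initial weights, the learned function belongs to a finite list determined by the data. Its proof treats the initial alignment in detail and, as its authors point out, the later stages informally.

We follow training through those later stages on an open set of data, and find four steps:

i) The neurons align with finitely many directions.

ii) One group of neurons grows and computes the linear least squares fit.

iii) Another group shrinks and returns *exactly* to its initial weights.

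iv) That group splits into two antipodal parts, which grow at the same rate and complete the fit together.

The relative size of the two parts is a continuous variable that survives the limit of small initialization. It changes the predictions, including those inside the convex hull of the training inputs.

The finiteness theorem therefore has to be corrected rather than strengthened. On our open set we replace it by an exact limit theorem, in which the family of limits is still independent of the width but is a curve. For general data we classify the possible ties between growth rates. We do not prove a limit theorem for arbitrary data.

**Related work:** The initial alignment has been made rigorous by Boursier and Flammarion [2025], Kumar and Haupt [2024], and Tsoy and Konstantinov [2024]. Complete trajectories are known for orthogonal inputs (Boursier et al. [2022], Town et al. [2026]) and for inputs correlated with a teacher neuron (Chistikov et al. [2023]). These results are consistent with a finite list of limits. Kunin et al. [2025] propose a general description in which neurons are activated one at a time. Ties are a familiar obstacle to such descriptions, and Town et al. [2026] show that in their setting ties affect only a null set of labels. Here they occur on an open set. Tsikouras et al. [2026] study how initialization determines the sharing of weight among aligned neurons. In our setting the dependence reaches the function itself.

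We use several earlier ideas. Sectors and polar coordinates come from Maennel et al. [2018]. Limiting escape trajectories and the merging of aligned neurons appear in Li et al. [2021] and Lyu et al. [2021]. Our data build on the three-point example of Boursier and Flammarion [2025], where training stops at the linear fit. The return of a neuron through its initial weights is familiar from diagonal linear networks (Pesme and Flammarion [2023], Kunin et al. [2025]).

## 2 General set up

There are $K$ examples $(x_k,y_k)\in\mathbb R^d\times\mathbb R$. The last coordinate of each input is 1 and supplies the bias. The words "open" and "almost every" for training sets refer to the remaining coordinates and the labels. Let $X$ have rows $x_k$, and write $\hat v=v/|v|$.

The network and its residual are
$$f(x)=\sum_{i=1}^n a_i\,\rho(\langle w_i,x\rangle),\qquad \rho(t)=\max(0,t),\qquad r_k=y_k-f(x_k).$$
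The loss is $\frac12|r|^2$. For a neuron $z=(a,w)$ put
$$h_k=\langle w,x_k\rangle,\qquad G_r(w)=\sum_k r_k\rho(h_k),\qquad B(D)z=(\langle D,w\rangle,\,aD).$$
The neuron is *active* on $x_k$ if $h_k>0$, and the hyperplane $h_k=0$ is a *wall*.

By Continuous Gradient Descent we mean any absolutely continuous solution of
$$\dot z_i=B(D_i)z_i,\qquad D_i=\sum_k\eta_{ik}r_kx_k,\qquad \eta_{ik}\in\partial\rho(\langle w_i,x_k\rangle),\tag{1}$$
where $\partial\rho(0)=[0,1]$. This includes all small-step limits of Gradient Descent, and in particular motion along walls. Our results hold for every solution. We initialize with $z_i(0)=\lambda\zeta_i$, let $t\to\infty$, and then let $\lambda\to0$.

We use three standard properties.

- We have $\dot a=G_r(w)$, and $a^2-|w|^2$ is constant. Call a neuron *admissible* if $|a|\ge|w|>0$ initially, and *balanced* if $|a|=|w|$. An admissible neuron keeps the sign of $a$, and is called *positive* or *negative* accordingly.
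- The chain rule gives $\frac{d}{dt}\frac12|r|^2=-\sum_i|\dot z_i|^2$ almost everywhere. Hence each neuron's norm changes by a bounded factor in bounded time.
- The right side of (1) has compact convex values and closed graph. Thus solutions exist, and locally uniform limits of solutions are solutions (Filippov [1988]). This also applies to a single rescaled neuron driven by converging residuals.

A solution for one neuron with $r$ held constant is a *frozen trajectory*.

A *sector* $\mathcal S$ consists of all $w$ with a given sign pattern of $(h_k)$. For an index set $A$, let $D_A(r)=\sum_{k\in A}r_kx_k$. If $A$ is the active set of $\mathcal S$, let $D_{\mathcal S}(r)$ be the orthogonal projection of $D_A(r)$ onto the span of $\mathcal S$, and let $E_{\mathcal S}$ be the diagonal indicator matrix of $A$. If $\pm D_{\mathcal S}(r)\in\mathcal S$, a balanced neuron aligned with that vector grows or decays at the exponential rate $|D_{\mathcal S}(r)|$.

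## 3 First observations

### 3.1 A linear fit forces a tie

After a linear least squares fit, $X^Tr=0$. Therefore
$$G_r(w)-G_r(-w)=\langle X^Tr,w\rangle=0.$$
Opposite directions have the same growth rate, and perturbing the data does not change this.

To make use of the tie, both directions must also receive neurons of comparable size. Different rates in the first phase usually prevent this, since they separate the sizes by powers of $\lambda$.

### 3.2 Alignment can be undone

Suppose $\langle x_0,x_k\rangle<0$ for all other inputs. Consider a positive neuron that starts in the open sector where only $x_0$ is active. While it stays there,
$$z(t)=\exp\big(R(t)B(x_0)\big)z(0),\qquad R(t)=\int_0^t r_0.\tag{2}$$
For $R\ge0$, this adds a nonnegative multiple of $x_0$ to $w(0)$, which keeps it in the sector. So (2) holds as long as $R\ge0$.

If $r_0$ changes sign and $R$ returns to zero, all these neurons recover their initial weights simultaneously. They then have comparable sizes and random directions, as the tie requires.

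## 4 Main results

The proofs are in Sections 6 and 7.

### 4.1 Definitions

Our training sets have $d\ge3$ and inputs $x_0,\dots,x_d$ spanning $\mathbb R^d$. With $c$ a unit vector in $\ker X^T$, write
$$y=X\beta+\epsilon c.$$
They will satisfy $\epsilon>0$ and

**(C1)** $y_k>0$ for all $k$; $\ \langle x_0,x_k\rangle<0$ for $k\ge1$; $\ c_0,c_1<0<c_2,\dots,c_d$.

Put $A_-=\{2\}$ and $A_+=\{3,\dots,d\}$. Let $\Pi$ be the orthogonal projection onto $x_1^\perp$, and set $g=c_2|\Pi x_2|$.

**Definition** Types

A positive neuron that starts on no wall is

- *dead* if it is active on no input,
- *full* if it is active on $x_0$ and on some other input,
- *partial* if it is active on some input but not on $x_0$,
- *single* if it is active only on $x_0$.

For a single neuron, let $k$ minimize $\langle w,x_k\rangle/\langle x_0,x_k\rangle$. This identifies the first wall met when moving in direction $-x_0$. The minimizer is unique outside finitely many hyperplanes. It is then different from 1, because $\sum_kc_kh_k=0$ excludes $h_0>0=h_1$ with all other $h_k<0$. The neuron has type $0$, $+$ or $-$ according as $k=0$, $k\in A_+$ or $k\in A_-$.

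**Definition** Good initializations

We call $\zeta=(\zeta_1,\dots,\zeta_n)$ *good* if all its neurons are admissible, they avoid the walls and the hyperplanes just mentioned, and the types full, $+$ and $-$ all occur.

**Definition** $\theta(\zeta)$

For a neuron $\zeta_i$ of type $\pm$, run the frozen trajectory with residual $\epsilon c$ from $\zeta_i$, and put $\alpha(\zeta_i)=\lim_{t\to\infty}e^{-\epsilon gt}a(t)$. Lemma 4 shows that this is well defined and positive. Set
$$M_\pm=\sum_{i\text{ of type }\pm}\alpha(\zeta_i)^2,\qquad \theta(\zeta)=\frac{M_+}{M_++M_-}.$$

### 4.2 Theorems

**Theorem 1:**
For every $d\ge3$ there is a nonempty open set $\mathcal U$ of training sets with $K=d+1$ points. Each of them has a family of interpolating functions
$$F_\theta(x)=\rho(\langle v(\theta),x\rangle)+\sum_\pm m_\pm(\theta)\,\rho(\langle u_\pm(\theta),x\rangle),\qquad 0\le\theta\le1,$$
with coefficients analytic in $\theta$, such that the following hold.

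(a) Take any width $n\ge3$ and any good $\zeta$. For small $\lambda$, every solution of (1) converges to an interpolating network. As $\lambda\to0$, its function converges to $F_{\theta(\zeta)}$, uniformly on bounded sets.

(b) The map $\theta\mapsto F_\theta$ is finite-to-one, even after restriction to the convex hull of the inputs.

(c) For each $n\ge3$, the good initializations contain a nonempty open set. On them, $\theta$ takes every value in $(0,1)$, and each value only on a null set.

Thus no countable list of functions, and no exceptional null set of weights or data, restores Theorem 1 of Maennel et al. [2018]. For independent Gaussian weights, any countable list is missed with positive probability at every width $n\ge3$. For the balanced weights used in their proof, missing it is the typical outcome:

**Corollary:**
Fix a training set in $\mathcal U$. Draw the $\zeta_i=(\chi_i|w_i|,w_i)$ i.i.d., where $w_i$ has an everywhere positive density, $\chi_i$ is independent of $w_i$, $|\chi_i|\ge1$ and $\Pr(\chi_i>0)>0$. There is $\nu>0$ such that, for every $n$ and every countable set of functions, the limit exists and lies outside that set with probability at least $1-3e^{-\nu n}$.

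If $\mathbb E a_i^2<\infty$, then $\theta$ converges almost surely to a constant as $n\to\infty$. Every constant in $(0,1)$ arises from such an initialization law.

For inputs on a line, finiteness fails on an exceptional data set with two points.

**Theorem 2:**
Take the inputs $(\pm\sqrt3,1)$, both with label 1. For every $n\ge2$ there is a nonempty open set of initializations on which the limit function exists, and on which each function arises only from a null set.

The last result shows that Section 3.1 describes the only generic kind of tie between rates. Call $r$ a *stationary residual* if it is the residual at an equilibrium of (1), of any width.

**Theorem 3:**
Every training set has finitely many stationary residuals. For all $d$ and $K$ and almost every training set, each stationary residual $r$ and any two sectors satisfy
$$|D_{\mathcal S}(r)|=|D_{\mathcal S'}(r)|\quad\Longrightarrow\quad D_{\mathcal S}(r)=\pm D_{\mathcal S'}(r).$$

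## 5 Conclusions

The values that a trained network can take on its training inputs form a finite set. Its values between those inputs need not, even from infinitesimal initialization and for generic data. Distinct growth rates at the start of training do not prevent a later tie, and alignment does not permanently erase the initial directions.

Our examples use the square loss and labels close to a linear function, and the functions $F_\theta$ differ by $O(\epsilon)$ on bounded sets. We leave open whether finiteness holds for *generic* inputs on a line, and whether open sets of data can produce families of arbitrarily large dimension.

## 6 Appendix A: Proof of Theorem 1

Throughout, $\lambda$ runs through a sequence tending to zero, with one solution chosen for each $\lambda$. We pass to subsequences freely, since the final limit will not depend on them. Put $\Lambda=\log(1/\lambda)$. The letters $C,\nu$ denote positive constants independent of $\lambda$, which may change from line to line.

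### 6.1 Neurons on a plateau

We only need sectors that are open or lie in the single wall $h_1=0$. Say that $r$ *holds* $\mathcal S$ if $\mathcal S$ is open, or if its active set $A$ satisfies
$$\langle D_A(r),x_1\rangle>0>\langle D_{A\cup\{1\}}(r),x_1\rangle.$$
In the second case, $|h_1|$ decreases wherever it is nonzero for a positive neuron near $\mathcal S$. A positive neuron in $\mathcal S$ therefore keeps $h_1=0$. In both cases, until it meets another wall, it obeys
$$\dot z=B(D_{\mathcal S}(r))z.\tag{3}$$

Call $\mathcal S$ a *trap* for $r^*$ if $r^*$ holds it and $D^*=D_{\mathcal S}(r^*)\in\mathcal S$. Its *rate* is $\gamma=|D^*|$. Put $z_{\mathcal S}=(1,\hat D^*)$.

Call the intervals $[t_\lambda,T_\lambda]$ a *plateau at* $r^*$ if their lengths tend to infinity and
$$\lim_{\ell\to\infty}\limsup_{\lambda\to0}\Big(\sup_{[t_\lambda,T_\lambda-\ell]}|r-r^*|+\int_{t_\lambda}^{T_\lambda-\ell}|r-r^*|\Big)=0.$$

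On such a plateau, take a positive neuron with $z(t_\lambda)=\lambda\zeta_i$. Along a subsequence, $z(t_\lambda+\cdot)/\lambda$ converges to a frozen trajectory $z^*$. Suppose that $z^*$ eventually stays in a trap $\mathcal S$.

The symmetric matrix $B(D^*)$ has simple top eigenvalue $\gamma$, with eigenvector $z_{\mathcal S}$. In $\mathcal S$, the product $\langle z^*,z_{\mathcal S}\rangle=a+\langle w,\hat D^*\rangle$ is positive, because $a\ge|w|$ and $-D^*\notin\mathcal S$. Hence
$$e^{-\gamma t}z^*(t)\to\alpha z_{\mathcal S}\quad\text{for some }\alpha>0.\tag{4}$$

Put $Y(t)=\lambda^{-1}e^{-\gamma(t-t_\lambda)}z(t)$. For $\ell$ large and then $\lambda$ small, $Y(t_\lambda+\ell)$ is arbitrarily close to $\alpha z_{\mathcal S}$, and the neuron lies in $\mathcal S$ at that time. In the wall case, this is because $|h_1|/\lambda$ is $o(1)$ during the preceding unit of time and decreases at a rate bounded below while nonzero.

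While the neuron remains in $\mathcal S$ and $t\le T_\lambda-\ell$, equation (3) gives
$$\dot Y=(B(D^*)-\gamma)Y+B(D_{\mathcal S}(r-r^*))Y.$$
The first matrix is negative semidefinite and annihilates $z_{\mathcal S}$, so
$$\tfrac d{dt}|Y-\alpha z_{\mathcal S}|\le C|r-r^*|\,|Y|.$$
By Grönwall's inequality, $Y$ stays close to $\alpha z_{\mathcal S}$, and the neuron stays in $\mathcal S$, throughout $[t_\lambda+\ell,T_\lambda-\ell]$. The error vanishes as $\lambda\to0$ and then $\ell\to\infty$.

For two neurons in the same trap, $Y/\alpha-Y'/\alpha'$ solves the same linear equation. Up to time $T_\lambda-\ell_0$, with $\ell_0$ large and fixed, its norm is at most $C$ times its norm at $t_\lambda+\ell$. That norm also vanishes in the double limit. We obtain:

**Lemma 1:**
In this situation, any locally uniform limit $\bar z$ of $\lambda^{-1}e^{-\gamma(T_\lambda-t_\lambda)}z(T_\lambda+\cdot)$ is balanced, lies in $\mathcal S$ for $t\ll0$, and satisfies $e^{-\gamma t}\bar z(t)\to\alpha z_{\mathcal S}$ as $t\to-\infty$. The limits of neurons with the same trap are proportional for $t\ll0$.

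### 6.2 Reduced systems

A group of proportional, balanced, positive neurons acts as $m\rho(\langle u,x\rangle)$, with mass $m=\sum a_i^2$ and unit direction $u$. For groups in sectors $\mathcal S_j$, equation (3) becomes
$$\dot m_j=2m_j\langle u_j,D_j\rangle,\qquad \dot u_j=D_j-\langle u_j,D_j\rangle u_j,\qquad r=y-\sum_jm_jE_jXu_j,\tag{5}$$
where $D_j=D_{\mathcal S_j}(r)$, $E_j=E_{\mathcal S_j}$, and $u_j$ lies in the span of $\mathcal S_j$. This system is analytic. While each $u_j$ lies in $\mathcal S_j$ and $r$ holds these sectors, it describes the only solution of (1) from the corresponding weights. Additional zero neurons stay zero.

Let $\mathcal S_F$ be the sector where all inputs are active. For a group there, $v=m_Fu_F$ satisfies
$$\dot v=J(v)X^Tr,\qquad J(v)=|v|(I+\hat v\hat v^T).$$

*Leaving an equilibrium.* We use the following consequence of the analytic unstable manifold theorem and Poincaré's linearization theorem (Ilyashenko and Yakovenko [2008]). Suppose an analytic vector field has a hyperbolic equilibrium whose linearization is multiplication by $\omega>0$ on the unstable subspace. Then the solutions approaching it as $t\to-\infty$ are, for $t\ll0$, exactly the curves $\Phi(e^{\omega t}M)$. Here $M$ lies in that subspace, and $\Phi$ is analytic and tangent to its inclusion. We also use that local unstable manifolds depend continuously on parameters (Palis and de Melo [1982]).

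At our equilibria, each new group has zero mass and points along $D_j$ in a trap of rate $\gamma_j$. There may also be an old group in $\mathcal S_F$ with $v=\beta$. In the order new masses, $v$, new directions, the linearization is block triangular. Its diagonal blocks are
$$2\gamma_j,\qquad -J(\beta)X^TX,\qquad -\gamma_jI.$$
The last two kinds have negative eigenvalues. So the quoted result applies when all variable new masses have the same rate.

*Reaching an interpolant.* Call a state of (5) *regular* if

- $r=0$, all $m_j\ge0$, and all $u_j\in\mathcal S_j$;
- a group in $\mathcal S_F$ has positive mass;
- the columns of $X$ and the vectors $m_jE_jXu_j$ span $\mathbb R^K$.

In (5) we have $\dot r=-\Theta r$, where the symmetric matrix $\Theta$ has quadratic form $\sum_jm_j(|D_j|^2+\langle u_j,D_j\rangle^2)$. It is positive definite at a regular state.

Extend (5) holomorphically in local coordinates. On a small complex neighborhood, the Hermitian part of $\Theta$ remains positive definite and the velocity is $O(|r|)$. Nearby solutions therefore have exponentially decaying residual, travel a distance $O(|r(0)|)$, and converge uniformly. Their endpoint is holomorphic in their starting point.

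For (1), near weights representing a regular state, the same spanning condition gives
$$|\dot z|^2\ge\sum_{w_i\in\mathcal S_F}a_i^2|X^Tr|^2+\sum_iG_r(w_i)^2\ge\nu^2|r|^2,$$
where $z$ now denotes all the weights. Hence $\frac d{dt}|r|\le-\nu|\dot z|\le-\nu^2|r|$, which bounds the remaining path length by $|r|/\nu$. In summary:

**Lemma 2:**

(a) At an equilibrium as above, with common rate $\gamma$, an outgoing solution is determined by $M=\lim_{t\to-\infty}e^{-2\gamma t}(m_j)$, taken over the variable new masses. Every $M$ occurs, and the dependence on $M$ is analytic.

(b) Solutions of (5) starting near a regular state stay near it and converge exponentially to an interpolant that depends analytically on the starting point.

(c) Any solution of (1) that comes within a small distance $\delta$ of weights representing a regular state converges to an interpolant within $O(\delta)$ of those weights.

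### 6.3 Construction of the training data

Put $D_F=X^Ty$, $D_P=D_{\{1,\dots,d\}}(y)$ and
$$g_F=|D_F|,\qquad g_P=|D_P|,\qquad g_0=y_0|x_0|,\qquad b=|c_0|\,|x_0|.$$
We need three further conditions.

**(C2)** We have $\langle D_A(y),x_k\rangle>0$ in each of these cases: $k\in A$; or $k=1$ and $A\not\subseteq\{0\}$; or $k\ne0$ and $1\in A$. Moreover, $|D_A(y)|<g_F$ for every proper subset $A$ of the indices.

**(C3)** For each sign, each nonempty $A\subseteq A_\pm$, and $W\in\{D_A(c),D_{A\cup\{0\}}(c)\}$:

- $0<\langle W,x_1\rangle<|c_1|\,|x_1|^2$;
- $\langle W,x_j\rangle$ and $\langle\Pi W,x_j\rangle$ are positive for $j\in A_\pm$ and negative for $j\in A_\mp$;
- if $A=A_\pm$ then $\pm\langle\Pi W,x_0\rangle>0$, and otherwise $|\Pi W|<g$.

**(C4)** $g_0/g_F+b/g<1$.

Conditions (C1)–(C4) are invariant under rotation and common scaling of the inputs, and under positive scaling of $c$. For small $\delta>0$, and $L$ chosen below, take
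$$x_0=Le_1-\delta(2e_2+e_3),\quad x_2=e_2,\quad x_3=e_3-\delta e_2,\quad x_k=x_3+\delta^2e_k\ \ (4\le k\le d).$$
These vectors form a basis. Define $x_1$ by $\sum_kc_kx_k=0$, where, before normalization,
$$c=\Big(-\delta^2,\ -(2-\delta^2),\ 1,\ \tfrac1{d-2},\dots,\tfrac1{d-2}\Big).$$
Since $\sum_kc_k=0$, some linear functional equals 1 on every input. A rotation and scaling therefore makes all last coordinates equal to 1. We verify the conditions before making that change.

At $\delta=0$ we have $x_1=(e_2+e_3)/2$. The Gram matrix of $x_1,\dots,x_d$ is then nonnegative and irreducible. Let $\mu_0$ be its Perron eigenvalue, and choose $L^2=\frac32\mu_0$. Then $\mu_0$ is a simple eigenvalue of $XX^T$.

Let $(\mu,y)$ be the continuation of this eigenpair to small $\delta$, with $y_1,\dots,y_d$ tending to positive limits. Up to $O(\delta^2)$, the product $\langle x_0,x_k\rangle$ equals $-\frac32\delta$ for $k=1$, $-2\delta$ for $k=2$, and $-\delta$ for $k\ge3$. Row 0 of $XX^Ty=\mu y$ reads
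$$(|x_0|^2-\mu)y_0=-\langle x_0,D_P\rangle.$$
Thus $0<y_0=O(\delta)$, and (C1) holds. With $\beta=X^Ty/\mu$ we have $y=X\beta$ and $X^TX\beta=\mu\beta$.

The inequalities of (C2) with $k\ne0$ already hold strictly at $\delta=0$. So do the norm inequalities for sets missing an index other than 0. The remaining ones follow from
$$\langle D_A(y),x_0\rangle\ge\mu y_0>0\quad(0\in A),\qquad g_P^2=g_F^2-(2\mu-|x_0|^2)y_0^2<g_F^2.$$

For (C3), at $\delta=0$ we have $g=1/\sqrt2$ and $|c_1|\,|x_1|^2=1$. Also $W=e_2$ for the minus sign, and $W=\frac{|A|}{d-2}e_3$ for the plus sign. All the required inequalities are strict there, except for two kinds, which follow from
$$\langle W,x_j\rangle=-\frac{|A|}{|A_\pm|}\delta+O(\delta^2)\quad(j\in A_\mp),\qquad \langle\Pi W,x_0\rangle=\pm\frac\delta2+O(\delta^2)\quad(A=A_\pm).$$
Finally, both terms in (C4) tend to zero. Fixing a small $\delta$ gives:

**Lemma 3:**
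For every $d\ge3$ there is a reference training set with $\epsilon=0$ and $X^TX\beta=\mu\beta$. It has a compact neighborhood $\mathcal N$ on which $X$ has rank $d$, the entries of $X\beta$ are positive, and (C1)–(C4) hold.

### 6.4 Frozen trajectories

Take data in $\mathcal N$ with $\epsilon>0$. Let $\mathcal S_P$ be the open sector with active set $\{1,\dots,d\}$. By (C1) and (C2), $\mathcal S_F$ and $\mathcal S_P$ are traps for $y$, with rates $g_F$ and $g_P$.

*Residual $y$.* For a positive neuron, $a$ is nondecreasing, and $\dot w/a$ is a convex combination of the $D_A(y)$ with $\{k:h_k>0\}\subseteq A\subseteq\{k:h_k\ge0\}$. By (C2), active inputs remain active. By (C1), a negative $h_0$ remains negative. If an input other than $x_0$ is active, $h_1$ increases at a rate bounded below. Once $h_1>0$, so does every $h_k$ with $k\ge1$. Thus full neurons end in $\mathcal S_F$, and partial neurons end in $\mathcal S_P$.

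*Residual $\epsilon c$.* Let $\mathcal S_-$ be the sector with $h_1=0$, $h_2>0$, and all other $h_k<0$. Put $\mathcal S_+=-\mathcal S_-$ and $u=-\Pi x_2/|\Pi x_2|$. Since $X^Tc=0$,
$$D_{\mathcal S_\pm}(c)=\pm gu.$$
By (C3), both sectors are traps for $\epsilon c$, with rate $\epsilon g$.

Follow a neuron of type $\pm$ in the time $\sigma$ given by $d\sigma=\epsilon a\,dt$. Its vector $w$ has velocity $c_0x_0$ until it meets a wall with index $k\in A_\pm$. It crosses that wall, since $\langle c_0x_0+\eta c_kx_k,x_k\rangle>0$ for all $\eta\in[0,1]$.

Afterwards, while $h_k>0$ and $h_j<0$ for all $j\in A_\mp$, the velocity is $W+\eta_1c_1x_1$. Here $W$ is a convex combination of the vectors in (C3) for this sign. The first part of (C3) shows that $h_1$ rises to zero in finite time and stays there. So the velocity is almost everywhere $W$ or $\Pi W$.

By the second part of (C3), $h_j$ increases for $j\in A_\pm$ and decreases for $j\in A_\mp$, at rates bounded below. This regime therefore never ends, and all of $A_\pm$ becomes active. The third part then makes $\pm h_0$ positive in finite time. The neuron ends in $\mathcal S_\pm$.

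This trajectory is unique. If two trajectories agree at some time, their coefficients $\eta_j$ for $j\ge2$ agree for a short time afterwards, because each such $h_j$ is nonzero or strictly increasing. During that time,
$$\frac d{d\sigma}\frac12|w-w'|^2=\sum_{j=0,1}c_j(\eta_j-\eta_j')(h_j-h_j')\le0.$$
The time change is a bijection of $[0,\infty)$, since $a^2-|w|^2$ is constant, and $w$ never vanishes and grows linearly in $\sigma$.

*Growth bounds.* We also need
$$-b|w|\le G_c(w)\le g|w|.\tag{6}$$
The relation $X^Tc=0$ gives $|c_1|\rho(h_1)\le\sum_{k\ge2}c_k\rho(h_k)+|c_0|\rho(-h_0)$. Hence $G_c(w)\ge-|c_0h_0|\ge-b|w|$.

For the upper bound, $G_c$ is even, so assume $h_2\le0$. Let $A=\{j\in A_+:h_j>0\}$. If $A$ is empty, then $G_c(w)\le0$. Otherwise put $W=D_{A\cup\{0\}}(c)$. By (C3), $\Pi W=W+\eta c_1x_1$ for some $\eta\in(0,1)$. Hence $G_c(w)\le\langle w,\Pi W\rangle\le g|w|$.

Together with (4), this proves:

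**Lemma 4:**
With residual $y$, all frozen trajectories of full and partial neurons end in $\mathcal S_F$ and $\mathcal S_P$ respectively. With residual $\epsilon c$, a neuron of type $\pm$ has a unique frozen trajectory, which ends in $\mathcal S_\pm$. The function $\alpha$ is homogeneous of degree one and satisfies $0<\alpha(a,w)\le a$. The bounds (6) hold.

### 6.5 The linear fit

In this subsection, constants depend only on $\mathcal N$. Suppose all neurons are admissible, and that at time $t_0$ two disjoint sets $\mathcal F,\mathcal P$ of positive neurons satisfy
$$\Big|\sum_{i\in\mathcal F}a_i^2-|\beta|\Big|<\kappa,\qquad \Big|\frac{w_i}{a_i}-\hat\beta\Big|<\kappa\ \ (i\in\mathcal F),\qquad \Big|\frac{w_i}{a_i}-\hat D_P\Big|<\kappa\ \ (i\in\mathcal P).\tag{7}$$
Put
$$N=\sum_{i\notin\mathcal F}a_i^2,\qquad v=\sum_{i\in\mathcal F}a_iw_i,\qquad \Delta=X(\beta-v).$$
Let $\epsilon>0$, and consider an interval starting at $t_0$ on which $N\le\kappa$ and $\int N\le\kappa$.

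While the neurons of $\mathcal F$ are in $\mathcal S_F$ and their total mass lies in $[|\beta|/2,2|\beta|]$, we have
$$\dot v=\sum_{i\in\mathcal F}(a_i^2I+w_iw_i^T)X^T(r-\epsilon c).$$
Since $\Delta$ is in the range of $X$, it follows that
$$|r-\epsilon c-\Delta|\le CN,\qquad \tfrac d{dt}|\Delta|\le-\nu|\Delta|+CN.\tag{8}$$
Integration gives $\int|r-\epsilon c|\le C\kappa$. Each neuron of $\mathcal F$ obeys $\dot z=B(X^T(r-\epsilon c))z$, so its relative change is $O(\kappa)$. For small $\kappa$, the provisional assumptions therefore hold on the whole interval.

For a neuron of $\mathcal P$ in the cone $Q=\{w:h_1,\dots,h_d>0\}$,
$$\dot w/a=(1-\eta_0)\epsilon|c_0|x_0+O(|r-\epsilon c|).$$
The first term has nonpositive inner product with $w$. Hence $a\le(1+C\kappa)a(t_0)$.

Let $\Sigma$ be the segment from $\hat D_P$ to its projection on $x_0^\perp$. It lies in $Q$, because $g_P\Sigma$ is part of the segment from $D_P$ to $D_F$. The first term above points along $x_0$ and vanishes when $h_0>0$, so it cannot increase the distance from $w/a(t_0)$ to $\Sigma$. That distance stays $O(\kappa)$, and the neuron remains in $Q$. We now fix $\kappa$ small enough for all these estimates.

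To see that (7) is reached, consider (5) with a group in $\mathcal S_F$ and a group in $\mathcal S_P$ whose mass is fixed at zero. The equilibrium with $m_F=0$ has one outgoing orbit with $m_F>0$. For the reference data it is
$$u_F=\hat\beta,\qquad u_P=\hat D_P,\qquad r=(1-m_F/|\beta|)y,\qquad \dot m_F=2\mu m_F(|\beta|-m_F).$$
This orbit reaches (7) without leaving its sectors. By continuity of the local unstable manifold and of the flow, the same holds for nearby data.

**Lemma 5:**
For data in a neighborhood $\mathcal N'\subseteq\mathcal N$ of the reference set, this outgoing orbit reaches (7) within its sectors. If $\epsilon>0$ and (7) holds at $t_0$, then for as long as $N\le\kappa$ and $\int_{t_0}^tN\le\kappa$:

- the neurons of $\mathcal F$ stay in $\mathcal S_F$;
- the neurons of $\mathcal P$ satisfy $a_i\le2a_i(t_0)$;
- (8) holds, and $\int_{t_0}^t|r-\epsilon c|\le C$.

### 6.6 The curve of interpolants

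Consider (5) with groups in $\mathcal S_F,\mathcal S_+,\mathcal S_-$, at the equilibrium $v=\beta$, $m_\pm=0$, $u_\pm=\pm u$. For $\theta\in[0,1]$, let $\mathcal O_\theta$ be the outgoing solution with $M=(\theta,1-\theta)$. In this subsection $\epsilon>0$ is small, and constants are uniform in the data, in $\theta$ and in $\epsilon$.

Write $m=m_++m_-$, $q=X^Tr$, and $r=sc+\tilde r$ with $\tilde r\perp c$. Let $\phi_\pm$ be the angle between $u_\pm$ and $\pm u$. With $X^\dagger=(X^TX)^{-1}X^T$,
$$\begin{gathered}
s=\epsilon-g\sum_\pm m_\pm\cos\phi_\pm,\qquad v-\beta=-X^\dagger\Big(\tilde r+\sum_\pm m_\pm E_\pm Xu_\pm\Big),\\
D_\pm=\pm sgu+O(|\tilde r|),\qquad D_++D_-=\Pi q.
\end{gathered}\tag{9}$$

*Convergence.* Consider the maximal interval starting at $-\infty$ on which
$$|\tilde r|<s,\qquad |v-\beta|<|\beta|/2,\qquad \phi_\pm<\pi/3.$$
There $s\le\epsilon$, $m\le2\epsilon/g$, and $\dot r=-XJ(v)X^T\tilde r+O(ms)$. Consequently
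$$\dot s=O(ms),\qquad \dot m=O(ms),\qquad \tfrac d{dt}|\tilde r|\le-\nu|\tilde r|+Cms.$$
The logarithmic derivative of $ms$ is $O(\epsilon)$, and so is at least $-\nu/2$. Integrating the last inequality from $-\infty$ gives $|\tilde r|\le Cms$.

Now (9) gives $v-\beta=O(m)$ and $\dot\phi_\pm\le s(-g\sin\phi_\pm+C\epsilon)$. Hence $\phi_\pm=O(\epsilon)$. Also, $s$ cannot vanish in finite time. The three defining inequalities thus persist for all time.

Furthermore, $r/s=c+O(\epsilon)$ holds both $\mathcal S_\pm$, and all three groups stay in their sectors. We have
$$\dot m_\pm=2m_\pm s\,(g+O(\epsilon)).\tag{10}$$
Since $m$ is positive and bounded, $s$ is integrable at $+\infty$. All velocities are $O(s)$, so the solution converges. Its limit has $r=0$ and total new mass $m_\infty=\epsilon/g+O(\epsilon^2)$.

This limit is regular, because $\langle c,m_\pm E_\pm Xu_\pm\rangle=gm_\pm\cos\phi_\pm$ is positive for at least one sign. Define $F_\theta$ to be its function. By Lemma 2(a,b), the coefficients are analytic on a neighborhood of $[0,1]$. By (10), the final $m_+$ is positive exactly when $\theta>0$, and the final $m_-$ exactly when $\theta<1$.

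*The two kinks separate.* Take $\theta=0$, so that $m=m_-$. The direction $u_+$ is still defined by (5). For a unit vector $\xi\perp x_1,x_2$, put
$$\psi=\langle u_++u_-,\xi\rangle,\qquad \gamma_\pm=\langle u_\pm,D_\pm\rangle=s(g+O(\epsilon)).$$
Since $\xi\perp u$, equations (5) and (9) give
$$\frac d{dt}(\sqrt m\,\psi)=\sqrt m\big(\langle q,\xi\rangle+(\gamma_--\gamma_+)\langle u_+,\xi\rangle\big)=\sqrt m\big(\langle J(\beta)^{-1}\dot v,\xi\rangle+O(\epsilon^2s)\big).$$
The second equality uses $q=J(v)^{-1}\dot v$, $|q|=O(\epsilon s)$ and $v-\beta=O(\epsilon)$. By (10), $\int\sqrt m\,s\,dt=O(\sqrt\epsilon)$.

By (9), $v-\beta=-mp+O(\epsilon m)$, where $p=|\Pi x_2|(X^TX)^{-1}x_2$. Integration by parts gives
$$\int_{-\infty}^\infty\sqrt m\,\dot v\,dt=-\tfrac23m_\infty^{3/2}p+O(\epsilon^{5/2}).$$
Therefore
$$\psi_\infty=-\frac{2\epsilon}{3g}\langle J(\beta)^{-1}p,\xi\rangle+O(\epsilon^2).\tag{11}$$

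Since $J(\beta)^{-1}=|\beta|^{-1}(I-\frac12\hat\beta\hat\beta^T)$, the leading coefficient vanishes exactly when
$$2|\beta|^2\langle p,\xi\rangle=\langle\beta,p\rangle\langle\beta,\xi\rangle.$$
This is not an identity in $\beta$. If $\langle p,\xi\rangle\ne0$, take a nonzero $\beta\perp\xi$. Otherwise the left side is zero and the right side is a product of nonzero linear forms.

We can thus choose a closed ball $\mathcal B$ of pairs $(X,\beta)$, with $(X,X\beta)$ in the interior of $\mathcal N'$, on which $J(\beta)^{-1}p$ stays a positive distance from $\operatorname{span}(x_1,x_2)$. For small $\epsilon_0$, define the open set
$$\mathcal U=\{(X,X\beta+\epsilon c):(X,\beta)\in\operatorname{int}\mathcal B,\ 0<\epsilon<\epsilon_0\}\subseteq\mathcal N'.$$

For data in $\mathcal U$, (11) is nonzero for a suitable $\xi$. By analyticity, $u_+(\theta)\ne-u_-(\theta)$ for all but finitely many $\theta$. The two directions lie in different sectors, so their orthogonal hyperplanes are then distinct. Each hyperplane separates $x_2$ from $x_3$, and hence meets the interior of the cone generated by the inputs. The first neuron is linear on that cone.

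By homogeneity, the restriction of $F_\theta$ to the convex hull determines it on the cone. For these $\theta\in(0,1)$, it therefore determines the sizes $\{m_+(\theta),m_-(\theta)\}$ of the two jumps of the gradient. The function $m_+$ is analytic and $m_+(0)=0<m_+(1)$, so it takes each value finitely often. We have shown:

**Lemma 6:**
For data in $\mathcal U$, each $\mathcal O_\theta$ stays in its sectors, its residual holds them, and it converges to a regular state. The resulting functions $F_\theta$ have analytic coefficients and satisfy Theorem 1(b).

### 6.7 The full network for $\lambda\to0$

Fix data in $\mathcal U$ and a good $\zeta$. Constants may now depend on both. Let $\mathcal F$ and $\mathcal P$ be the full and partial neurons. Dead neurons never move.

*Step i: alignment.* Put $T_1=\Lambda/g_F$. By (C1) and (C2),
$$0\le G_y(w)=\max_A\langle w,D_A(y)\rangle\le g_F|w|.$$
Hence $Z=\sum_ia_i^2$ satisfies $|r-y|\le CZ$ and $\dot Z\le2(g_F+CZ)Z$. Integrating the resulting linear inequality for $1/Z$ gives $Z(t)\le Ce^{-2g_F(T_1-t)}$ up to time $T_1-\ell_0$, for a fixed $\ell_0$. So $[0,T_1]$ is a plateau at $y$.

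Up to time $T_1+O(1)$ we therefore have $\int|r-y|=O(1)$. During this time:

- negative neurons have size $O(\lambda)$, because $G_y\ge0$;
- partial neurons have size $O(\lambda^{1-g_P/g_F})$, by Lemma 4 and Section 6.1;
- single neurons have size $O(\lambda^{1-g_0/g_F})$, by (2).

For the last point, $R>0$ at positive times, since $r_0>0$ up to $T_1-\ell$ for large $\ell$, and $R(t)=y_0t+O(1)$.

*Step ii: the linear fit.* Shift time by $T_1$ and take a subsequential limit. Only the full neurons survive. By Lemmas 1, 2(a) and 4, they are proportional and follow the orbit of Lemma 5. The directions of the rescaled partial neurons follow its component $u_P$. Thus (7) holds for small $\lambda$ at a time $T_1'=T_1+O(1)$.

*Step iii: the return.* Let $\tau$ be the end of the maximal interval after $T_1'$ on which $N\le\kappa$ and $\int N\le\kappa$. Let $T_2$ be the first positive zero of $R$, with $T_2=\infty$ if there is none. Put $T_3=T_2+\Lambda/(\epsilon g)$.

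For $T_1'\le t\le\tau$, Lemma 5 gives
$$|x_0|R(t)=g_0T_1-\epsilon b(t-T_1')+O(1).\tag{12}$$
Since $R\ge0$ up to $T_2$, it follows for $t\le\min(\tau,T_3)$ that
$$\epsilon b(t-T_1')\le(g_0/g_F+b/g)\Lambda+O(1).$$
On this interval, (6) and (C4) bound every negative neuron by $C\lambda e^{\epsilon b(t-T_1')}\le C\lambda^\nu$.

Partial neurons keep their bound from Step i, by Lemma 5. Single neurons keep theirs up to $T_2$, by (2) and (12). At $T_2$ they satisfy $z_i=\lambda\zeta_i$ exactly, and afterwards (6) bounds them by $C\lambda e^{\epsilon g(t-T_2)}$. Hence
$$N(t)\le C\lambda^\nu+Ce^{-2\epsilon g(T_3-t)}\qquad\text{on }[T_1',\min(\tau,T_3)],\tag{13}$$
where the second term can be omitted up to $T_2$.

This interval has length $O(\Lambda)$. The definition of $\tau$ and (13) force first $T_2<\tau$, and then $\tau\ge T_3-\ell_1$ for a fixed $\ell_1$.

By (12), $T_2-T_1'\to\infty$. So (8) and (13) give $\Delta(T_2)\to0$. Applying them again from $T_2$ gives, for $\ell\ge\ell_1$,
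$$\sup_{[T_2,T_3-\ell]}|r-\epsilon c|+\int_{T_2}^{T_3-\ell}|r-\epsilon c|\le o(1)+Ce^{-2\epsilon g\ell}.$$
Thus $[T_2,T_3]$ is a plateau at $\epsilon c$.

*Step iv: the tie.* On $[T_2,T_3-\ell]$, with $\ell$ large, we have $r_0<0$. A neuron of type 0 can therefore only move along $-x_0$ as far as the wall $h_0=0$, where it stops. It has size $O(\lambda)$.

Shift time by $T_3$ and take a subsequential limit. Only the types full, $+$ and $-$ survive.

The full neurons are still balanced and proportional in this limit. Indeed, on $[T_1',T_3-\ell_1]$ they obey a common linear equation, and the integral of the norm of its coefficient is bounded. As $t\to-\infty$, their combined vector $v$ tends to $\beta$.

By Lemmas 1 and 4, the neurons of type $\pm$ form one group in $\mathcal S_\pm$, with
$$u_\pm\to\pm u,\qquad e^{-2\epsilon gt}m_\pm\to M_\pm\qquad(t\to-\infty).$$
Lemma 2(a) identifies the limit with a time translate of $\mathcal O_{\theta(\zeta)}$ for $t\ll0$. By Lemma 6, the identification continues for all time.

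Choose a time at which this orbit is within $\delta$ of its endpoint, and then take $\lambda$ small. Lemma 2(c) shows that the actual network converges to an interpolant within $O(\delta)$ of weights representing $F_{\theta(\zeta)}$. Since $\delta$, the sequence of scales and the solutions were arbitrary, this proves (a).

### 6.8 The distribution of the limit

The numbers $h_0,h_2,\dots,h_d$ are linear coordinates for $w$. Take $h_0>0$, the others negative, and one chosen $h_k$ with $k\ge2$ sufficiently close to zero. Then $h_1<0$, and we obtain a single neuron whose first wall is $k$. So the types full, $+$ and $-$ each contain a nonempty open cone. The good initializations therefore contain a nonempty open set.

Uniqueness and the closure property of (1) make the frozen trajectories of type $\pm$ continuous in their starting points. Hence $\alpha$ is measurable. By homogeneity, scaling one neuron of type $+$ changes $\theta$ strictly monotonically. Fubini's theorem in polar coordinates shows that every level set is null. Scaling all neurons of type $+$ together makes $\theta$ range over $(0,1)$. This proves (c), and completes Theorem 1.

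Under a law as in the Corollary, each of the three required types has positive probability. So $\zeta$ is good with probability at least $1-3e^{-\nu n}$. The radial argument shows that $\theta$ has no atoms on this event. By (b), a countable set of functions corresponds to countably many values of $\theta$, which proves the first assertion.

Since $\alpha\le a$, the strong law of large numbers applies to $M_\pm/n$ when $\mathbb Ea_i^2<\infty$. Dilating the initialization law on the cone of type $+$ multiplies the limiting ratio $M_+/M_-$ by any prescribed positive number. This proves the second assertion. ∎

## 7 Appendix B: Proofs of Theorems 2 and 3

### 7.1 Two inputs on a line

Write $x_1=(\sqrt3,1)$ and $x_2=(-\sqrt3,1)$. The sectors $\mathcal S_F$ and $\mathcal S'=\{h_1>0>h_2\}$ are traps for $y=(1,1)$. Their vectors are $(0,2)$ and $x_1$, so both have rate 2.

Start every neuron in one of these sectors with $a>|w|$, and let both sectors be occupied. The frozen trajectories remain in their sectors, with $\alpha=(a+\langle w,\hat D^*\rangle)/2$. Let $\theta$ be the fraction of $\sum_i\alpha_i^2$ contributed by $\mathcal S'$.

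Since $0\le G_y(w)\le2|w|$, the argument of Step i shows that $[0,\Lambda/2]$ is a plateau. By Lemmas 1 and 2(a), the limit trajectory is a translate of the outgoing solution of (5) with $M=(1-\theta,\theta)$, for as long as that solution remains in its sectors.

For $\theta=0$, this solution has
$$u_F=(0,1),\qquad u'=x_1/2,\qquad m'=0,\qquad r=(1-m_F)y,\qquad m_F\to1.$$
Its endpoint is regular, because $X$ is invertible. By Lemma 2(a,b), for all $\theta$ in some interval $[0,\theta_0]$ the solution stays in its sectors and has a regular endpoint analytic in $\theta$. Lemma 2(c) identifies this endpoint with the limit of the trained networks.

The final mass $m'(\theta)$ vanishes at $\theta=0$. It is positive for $\theta>0$, because $r$ is integrable at $+\infty$. So it is a nonconstant analytic function. It is also determined by the limit function, as the size of the only gradient jump in the cone between the inputs.

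The condition $\theta<\theta_0$ defines a nonempty open set of initializations. The level sets of $\theta$ are null, as in Section 6.8. This proves Theorem 2. ∎

### 7.2 Generic ties are antipodal

For each sector put $U_{\mathcal S}=E_{\mathcal S}X\operatorname{span}(\mathcal S)\subseteq\mathbb R^K$. At an equilibrium, a neuron in $\mathcal S$ with $a\ne0$ has $D_{\mathcal S}(r)=0$. Equivalently, $r\perp U_{\mathcal S}$. The vector $y-r$ belongs to the sum $U$ of these subspaces. Hence $r$ is the orthogonal projection of $y$ onto $U^\perp$. There are finitely many sums of sector subspaces, which gives a finite list containing all stationary residuals.

Let $\mathcal G$ be the group of invertible matrices with last row $(0,\dots,0,1)$. Replacing every $x_k$ by $\Gamma x_k$, with $\Gamma\in\mathcal G$, preserves the bias coordinate, the sign patterns and the subspaces $U_{\mathcal S}$. It therefore preserves this list.

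Fix the data, a residual $r$ in the list, and a sector with active set $A$. Put $D=D_A(r)$, and let $V$ be the span of the inputs whose sign is zero. After the replacement, the squared rate is
$$\operatorname{dist}(\Gamma D,\Gamma V)^2,$$
which is a rational function of $\Gamma$. For two sectors, these functions agree either on a null subset of $\mathcal G$ or identically.

Suppose they agree identically. By QR factorization, every invertible matrix is an orthogonal matrix times a scalar multiple of an element of $\mathcal G$. Thus the distances from $D$ to $V$ and from $D'$ to $V'$ agree in every Euclidean metric.

Apply this to the squared norm $\langle w,x\rangle^2+\delta|x|^2$ and let $\delta\to0$. We obtain
$$\langle w,D\rangle^2\,\mathbf 1_{w\perp V}=\langle w,D'\rangle^2\,\mathbf 1_{w\perp V'}\qquad\text{for all }w.$$
If both sides vanish identically, both projected vectors are zero. Otherwise, comparing the closed supports gives $V=V'$, and then $D-D'\in V$ or $D+D'\in V$. In each case, the projected vectors agree up to sign for every $\Gamma$.

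So, for each training set, almost every $\Gamma$ produces data satisfying the implication in Theorem 3. The set of data violating it is semialgebraic, hence measurable. By Fubini's theorem, its preimage under some $\Gamma\in\mathcal G$ is null. Since $\Gamma$ acts by an invertible affine map on the space of training sets, the set itself is null. ∎
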